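# Nyström Method with Exactly K Landmarks: A Constant Trace Norm Factor for Matérn Kernels of Non-Integer Smoothness in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how well $K$ instances, used as landmarks in the Nyström method, can compete with the best rank $K$ approximation of a kernel matrix. For general kernels, the worst case ratio of the two errors in the trace norm is $K+1$. We prove that for a Matérn kernel of non-integer smoothness $\nu$ on $\mathbb R^d$, the ratio is bounded by a constant that depends only on $d$ and $\nu$. The bound holds for every dataset, rank and length scale, and it needs no oversampling.

The proof has two parts. First, for any strictly positive definite kernel, the worst case ratio over weighted datasets lies between $\beta$ and $48\beta^2$, where $\beta$ is the best constant in an inequality for leave-one-out residuals. Second, for these Matérn kernels, $\beta$ is bounded uniformly over all finite point sets. We also show that no such bound holds for the Gaussian kernel, and that kernel $K$-means++ samples do not achieve one when $\nu>1$ and $d\ge2$.

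## 1. Introduction

We consider the approximation of a kernel matrix from $K$ of its columns. The Nyström method (Williams & Seeger, 2001) projects the data onto the span of $K$ landmarks in the kernel feature space. Its natural benchmark is the projection onto the top $K$ principal components. Sampling the landmarks from a determinantal point process ($K$-DPP) loses a factor of at most $K+1$ in the trace norm, and on some matrices no choice of columns does essentially better (Deshpande et al., 2006; Belabbas & Wolfe, 2009). Published guarantees with a constant factor use more than $K$ landmarks or make assumptions about the spectrum or the data.

Oglic & Gärtner (2017) sought to improve on the linear factor by using the geometry of the data. They select exactly $K$ landmarks by kernel $K$-means++ sampling and obtain a factor logarithmic in $K$. Their bound, however, also contains a data-dependent term that compares a clustering potential with the optimal error, and this term can be arbitrarily large. The question behind their work therefore remains: for the kernels used in practice, are $K$ well chosen instances almost as good as $K$ eigenvectors on every dataset?

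We answer this question for Matérn kernels of non-integer smoothness in fixed dimension, which include the usual choices $\nu=1/2,\,3/2,\,5/2$. For these kernels, exactly $K$ instances are always within a constant factor of the optimal trace norm error (Corollary 5).

After fixing notation (Section 2), we reduce the question for an arbitrary strictly positive definite kernel to one inequality between an inverse kernel matrix and its diagonal (Section 3). The reduction shows that if the ratio is bounded on all weighted datasets with only $K+1$ points, for all $K$, then it is bounded on all datasets. We then prove the inequality for Matérn kernels, with no separation or density assumption on the points (Theorem 4).

Having stated the bounds, we relate them to earlier work and examine their limits (Section 4). The constant must grow with the smoothness and, for $\nu>1$, with the dimension. In general, the trace norm cannot be replaced by another Schatten norm. We leave integer $\nu$ open. The contribution is theoretical, and all proofs are in Appendix A.

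## 2. Nyström Method

In this section, we express the Nyström error and its benchmark as distances in the feature space.

Let $h$ be a strictly positive definite kernel with reproducing kernel Hilbert space $\mathcal H$ and feature map $\Phi(x)=h(x,\cdot)$. Let $X$ be a set of $n$ distinct instances and $H$ its kernel matrix, with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$. For a set $S\subseteq X$, the corresponding principal submatrix is $H_S$. For an integer $K<n$, the best rank $K$ approximation of $H$ is $H_K$. The Schatten $p$-norm is denoted by $\|\cdot\|_p$, so $p=1,2,\infty$ give the trace, Frobenius and operator norms.

Landmarks $Z\subseteq X$ define the approximation $\tilde H_{X|Z}=H_{X\times Z}H_Z^{-1}H_{Z\times X}$. The residual $H-\tilde H_{X|Z}$ is positive semidefinite, with diagonal entries
$$\rho(x\mid Z)=\operatorname{dist}^2\big(\Phi(x),\operatorname{span}\Phi(Z)\big).$$

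We allow weights $w_x>0$, which account for repeated instances, and set
$$\operatorname{err}_w(Z)=\sum_{x\in X}w_x\,\rho(x\mid Z),\qquad \operatorname{opt}_w(K)=\min_{\dim V\le K}\ \sum_{x\in X}w_x\operatorname{dist}^2(\Phi(x),V).$$
Here $V$ ranges over subspaces of $\mathcal H$. With $W=\operatorname{diag}(w)$, the value $\operatorname{opt}_w(K)$ is the sum of all but the $K$ largest eigenvalues of $W^{1/2}HW^{1/2}$. For unit weights, the two quantities are $\|H-\tilde H_{X|Z}\|_1$ and $\|H-H_K\|_1$.

The Matérn kernel on $\mathbb R^d$ with smoothness $\nu>0$ and length scale $\ell>0$ is, up to a positive factor,
$$h(x,y)=\int_{\mathbb R^d}e^{i\omega\cdot(x-y)}\big(\ell^{-2}+|\omega|^2\big)^{-\nu-d/2}\,d\omega .$$
Its Hilbert space is the Sobolev space of order $\nu+d/2$.

## 3. Exactly K Instances as Landmarks

We first introduce the leave-one-out constant of a dataset and observe that it is a lower bound on the worst case ratio. Using restricted invertibility, we then show that it also gives an upper bound. Finally, we bound the constant for Matérn kernels.

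The *leave-one-out constant* $\beta(X)$ is the smallest $\beta$ such that
$$\sum_{x\in S}a_x^2\,\rho(x\mid S\setminus\{x\})\le\beta\,a^\top H_Sa\qquad\text{for all } S\subseteq X,\ a\in\mathbb R^S. \tag{1}$$
Since $\rho(x\mid S\setminus\{x\})=1/(H_S^{-1})_{xx}$, this is equivalent to
$$H_S^{-1}\preceq\beta\operatorname{diag}\big(H_S^{-1}\big)\qquad\text{for all }S\subseteq X. \tag{2}$$
In particular, $1\le\beta(X)\le n$. The constant is unchanged if each feature vector is multiplied by its own positive scalar.

For $f=\sum_x a_x\Phi(x)$, the left side of Eq. (1) is the sum of squared standardized leave-one-out residuals of $f$. The right side is $\beta\|f\|_{\mathcal H}^2$.

**Proposition 1.** *If $n\ge2$, there are $K\ge1$, a subset $S\subseteq X$ with $K+1$ points, and weights $w$ on $S$ with the following property. On the dataset $S$, every set $Z\subset S$ of $K$ landmarks has $\operatorname{err}_w(Z)=\beta(X)\operatorname{opt}_w(K)$.*

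For the converse we need the restricted invertibility theorem of Bourgain & Tzafriri (1987), in the following constructive form.

**Theorem 2.** *[Spielman & Srivastava (2012), with $\epsilon=1/2$] Let $N$ be a positive semidefinite $q\times q$ matrix with unit diagonal and $N\preceq\beta I$. Then $N$ has a principal submatrix of order at least $\lfloor q/(4\beta)\rfloor$ whose eigenvalues are all at least $1/4$. It can be found in deterministic polynomial time.*

**Theorem 3.** *Let $h$ be strictly positive definite, let $K<n$, and let $\beta\ge\beta(X)$.*

*(a) For all weights $w$, there is a set $Z\subset X$ of exactly $K$ landmarks with*
$$\operatorname{err}_w(Z)\le48\beta^2\operatorname{opt}_w(K).$$

*(b) For every $\epsilon>0$ and every subspace $V\subset\mathcal H$ of dimension at most $K$, there is a set $Z\subseteq X$ with $|Z|\le(1+\epsilon)K$ and*
$$\rho(x\mid Z)\le(1+1/\epsilon)\,\beta\,\operatorname{dist}^2(\Phi(x),V)\qquad\text{for every }x\in X.$$

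The landmarks in part (a) are selected in three steps:

1. Divide each feature vector by its distance from the principal subspace.
2. Find a set $S$ that locally maximizes $\det(H_S)/(16\beta^2)^{|S|}$ for the rescaled vectors.
3. If $|S|>K$, use Theorem 2 to find $|S|-K$ landmarks that are cheap to remove and whose removals interact only weakly.

For unit weights, and given the top $K$ eigenvectors, this takes a number of arithmetic operations polynomial in $n$ and $\ln(\operatorname{tr}H/\|H-H_K\|_1)$. The algorithmic version loses a further factor of at most $8$ and does not need to know $\beta(X)$ (Appendix A.1).

By Proposition 1 and Theorem 3, a kernel has a bounded ratio on all weighted datasets if and only if its leave-one-out constants are uniformly bounded. Our main analytic result establishes such a bound.

**Theorem 4.** *For every $d\ge1$ and non-integer $\nu>0$, there is a constant $\beta_{d,\nu}$ such that the Matérn kernel with smoothness $\nu$ and any length scale satisfies $\beta(X)\le\beta_{d,\nu}$ for every finite $X\subset\mathbb R^d$.*

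The difficulty lies in the range $\nu>1$. There, a leave-one-out variance is not determined by the distance to the nearest neighbor. It also depends on which derivatives the other points determine, and so on how close they lie to lines, conics and other algebraic sets at every scale. The proof uses induction on the number of polynomial directions that the data determine.

**Corollary 5.** *Let $h$ be a Matérn kernel on $\mathbb R^d$ with non-integer smoothness $\nu$, and let $C=48\beta_{d,\nu}^2$. For every dataset, all weights and every $K<n$, some set $Z$ of exactly $K$ instances satisfies $\operatorname{err}_w(Z)\le C\operatorname{opt}_w(K)$. For unit weights, this set satisfies*
$$\|H-\tilde H_{X|Z}\|_1\le C\,\|H-H_K\|_1$$
*and, for every $1\le p\le\infty$,*
$$\|H-\tilde H_{X|Z}\|_p\le C\,(n-K)^{1-1/p}\,\|H-H_K\|_p. \tag{3}$$

If two kernels satisfy $c_1h\preceq h'\preceq c_2h$, their leave-one-out constants differ by a factor of at most $c_2/c_1$. The corollary therefore extends, with another constant, to every kernel whose Hilbert space is norm equivalent to one of these Sobolev spaces. Theorem 3 also applies outside Euclidean space.

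**Corollary 6.** *Suppose that $H^{-1}$ is diagonally dominant, as it is for $H=(L+\gamma I)^{-1}$ with a graph Laplacian $L$ and $\gamma>0$. Then for every $K<n$, some set $Z$ of $K$ landmarks has $\|H-\tilde H_{X|Z}\|_1\le192\,\|H-H_K\|_1$.*

## 4. Discussion

We begin with related guarantees and the origin of the ideas used in our proofs. We then compare our bound with those for $K$-DPP and kernel $K$-means++ landmarks, and use these comparisons to show which restrictions are necessary.

### 4.1. Related Approaches

Earlier guarantees that improve on the factor $K+1$ fall into three groups.

The first group oversamples. With $l\ge K$ columns, the optimal factor for general matrices is essentially $(l+1)/(l+1-K)$ (Guruswami & Sinop, 2012). Ridge leverage score sampling (Musco & Musco, 2017) and randomly pivoted Cholesky (Chen et al., 2025) are fast methods with guarantees under oversampling. Epperly et al. (2026) survey this area. The sampling theorem of Dolbeault et al. (2023) also uses a constant multiple of $K$ points. Such results do not give a constant factor at $l=K$, because the optimal error can fall by an arbitrarily large factor from one rank to the next.

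The second group assumes regular data. Dereziński et al. (2020) obtain a constant factor for $K$-DPP landmarks under two-sided polynomial bounds on the eigenvalues. They apply this to Matérn kernels with uniformly distributed data in one dimension. Scattered data approximation gives optimal rates for well distributed points in regular domains (Wendland, 2005). Corollary 5 also covers clustered data, data near curves and data with many scales, where the spectrum can have large gaps.

The third group uses matrix structure. For example, Fornace & Lindsey (2024) analyze greedy selection for inverse Laplacians through submodularity. We know of no published bound for Matérn kernels that uses exactly $K$ landmarks, is independent of $K$, and holds for all data.

Our proofs draw on several known ideas. The plan of first filtering the points and then closing the surplus centers comes from the $K$-median algorithm of Charikar et al. (2002). Local maximization of volume is a standard way to control interpolation coefficients (Gu & Eisenstat, 1996). The induction behind Theorem 4 is modeled on the stopping time arguments in Whitney extension theory (Fefferman, 2005; Fefferman et al., 2014), although it uses none of their theorems. On the line, the closest analogue of Theorem 4 is the stability of B-splines on arbitrary knots (de Boor, 1976).

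### 4.2. K-DPP Nyström Method

With exactly $K$ landmarks, $K$-DPP sampling has the factor $K+1$ in the trace norm and $(K+1)\sqrt{n-K}$ in the Frobenius norm (Belabbas & Wolfe, 2009; Li et al., 2016). These bounds hold for all kernels. For our kernels, Corollary 5 replaces $K+1$ by $C$ in both.

The constant from our proof grows quickly with $d$ and $\nu$, and we have not tried to optimize it. The next proposition shows that some growth is unavoidable. It also shows that the dependence on $n-K$ in Eq. (3) cannot be improved in general.

**Proposition 7.** *In each statement, the landmarks are chosen among the instances.*

*(a) For the Gaussian kernel on $\mathbb R$ and every $K\ge1$, there are weighted datasets on which $\min_{|Z|=K}\operatorname{err}_w(Z)/\operatorname{opt}_w(K)$ is arbitrarily close to $K+1$.*

*(b) Any constant valid in Corollary 5 for all weights is at least $\binom{d+\lfloor\nu\rfloor}{d}+1$.*

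*(c) For the Matérn kernel with $d=2$ and $1<\nu<2$, there is $c>0$ with the following property. For every $L\ge2$, there is a dataset with $n=3L$ points on which every set $Z$ of $K=2L+1$ landmarks satisfies*
$$\|H-\tilde H_{X|Z}\|_p\ge c\,(n-K)^{1-1/p}\,\|H-H_K\|_p\qquad(1\le p\le\infty).$$

### 4.3. Kernel K-means++ Samples as Landmarks

Oglic & Gärtner (2017, Theorem 5) bound the expected relative Frobenius error of kernel $K$-means++ landmarks by
$$8\big(\ln(K+1)+2\big)\big(\sqrt{n-K}+\Theta_K\big),$$
where $\Theta_K$ depends on the data. For our kernels, Eq. (3) removes both the logarithm and $\Theta_K$, at the price of a more expensive selection procedure. A change of procedure is necessary.

**Proposition 8.** *For every Matérn kernel on $\mathbb R^2$ with non-integer $\nu>1$, the expected relative error of $K=3$ kernel $K$-means++ landmarks is unbounded over datasets with four points. This holds in every Schatten norm.*

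Two questions remain open. Our proof of Theorem 4 fails for integer $\nu$, because moments of order exactly $\nu$ accumulate logarithmically across scales. We also do not know whether $\beta^2$ can be replaced by $\beta$ in Theorem 3(a).

## References

Belabbas, M.-A. and Wolfe, P. J. Spectral methods in machine learning and new strategies for very large datasets. *Proceedings of the National Academy of Sciences*, 2009.

Bourgain, J. and Tzafriri, L. Invertibility of "large" submatrices with applications to the geometry of Banach spaces and harmonic analysis. *Israel Journal of Mathematics*, 1987.

Carlson, D. and Markham, T. L. Schur complements of diagonally dominant matrices. *Czechoslovak Mathematical Journal*, 1979.

Charikar, M., Guha, S., Tardos, É., and Shmoys, D. B. A constant-factor approximation algorithm for the k-median problem. *Journal of Computer and System Sciences*, 2002.

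Chen, Y., Epperly, E. N., Tropp, J. A., and Webber, R. J. Randomly pivoted Cholesky: Practical approximation of a kernel matrix with few entry evaluations. *Communications on Pure and Applied Mathematics*, 2025.

de Boor, C. Splines as linear combinations of B-splines: A survey. In *Approximation Theory II*, 1976.

Dereziński, M., Khanna, R., and Mahoney, M. W. Improved guarantees and a multiple-descent curve for column subset selection and the Nyström method. In *Advances in Neural Information Processing Systems*, 2020.

Deshpande, A., Rademacher, L., Vempala, S., and Wang, G. Matrix approximation and projective clustering via volume sampling. *Theory of Computing*, 2006.

Dolbeault, M., Krieg, D., and Ullrich, M. A sharp upper bound for sampling numbers in $L_2$. *Applied and Computational Harmonic Analysis*, 2023.

Epperly, E. N., Kressner, D., and Nakatsukasa, Y. Randomized algorithms in numerical linear algebra for scientific computing. arXiv:2610.38157, 2026.

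Fefferman, C. A sharp form of Whitney's extension theorem. *Annals of Mathematics*, 2005.

Fefferman, C., Israel, A., and Luli, G. K. Sobolev extension by linear operators. *Journal of the American Mathematical Society*, 2014.

Fornace, M. and Lindsey, M. Column and row subset selection using nuclear scores: Algorithms and theory for Nyström approximation, CUR decomposition, and graph Laplacian reduction. arXiv:2407.01698, 2024.

Gu, M. and Eisenstat, S. C. Efficient algorithms for computing a strong rank-revealing QR factorization. *SIAM Journal on Scientific Computing*, 1996.

Guruswami, V. and Sinop, A. K. Optimal column-based low-rank matrix reconstruction. In *ACM-SIAM Symposium on Discrete Algorithms*, 2012.

Li, C., Jegelka, S., and Sra, S. Fast DPP sampling for Nyström with application to kernel methods. In *International Conference on Machine Learning*, 2016.

Musco, C. and Musco, C. Recursive sampling for the Nyström method. In *Advances in Neural Information Processing Systems*, 2017.

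Oglic, D. and Gärtner, T. Nyström method with kernel K-means++ samples as landmarks. In *International Conference on Machine Learning*, 2017.

Spielman, D. A. and Srivastava, N. An elementary proof of the restricted invertibility theorem. *Israel Journal of Mathematics*, 2012.

Stein, E. M. and Weiss, G. Interpolation of operators with change of measures. *Transactions of the American Mathematical Society*, 1958.

Wendland, H. *Scattered Data Approximation*. Cambridge University Press, 2005.

Williams, C. K. I. and Seeger, M. Using the Nyström method to speed up kernel machines. In *Advances in Neural Information Processing Systems*, 2001.

## A. Proofs

### A.1. General Kernels

For $S\subseteq X$, let $B=H_S^{-1}$ and $N_S=\operatorname{diag}(B)^{-1/2}B\operatorname{diag}(B)^{-1/2}$. By Eq. (2), $\beta(X)=\max_S\lambda_{\max}(N_S)$.

The functions $f_i=\sum_{j\in S}B_{ij}\Phi(j)$, for $i\in S$, satisfy $f_i(j)=\delta_{ij}$ on $S$ and have Gram matrix $B$. For $T\subseteq S$, the functions $f_i$ with $i\in T$ span the orthogonal complement of $\operatorname{span}\Phi(S\setminus T)$ in $\operatorname{span}\Phi(S)$. With $f_T(x)=(f_i(x))_{i\in T}$, this gives
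$$\rho(x\mid S\setminus T)=\rho(x\mid S)+f_T(x)^\top (B_{T\times T})^{-1}f_T(x). \tag{4}$$
We also use $\det H_{S\cup\{x\}}=\rho(x\mid S)\det H_S$ for $x\notin S$, with $\det H_\emptyset=1$.

**Proof of Proposition 1.** Choose $S$ with $\lambda_{\max}(N_S)=\beta(X)$. We may take $|S|\ge2$, since singletons give the smallest possible value $1$. Set $K=|S|-1$ and $w_x=B_{xx}$.

Omitting any point $x$ gives the error $w_x/B_{xx}=1$. On the other hand, $W^{1/2}H_SW^{1/2}=N_S^{-1}$, so $\operatorname{opt}_w(K)=1/\lambda_{\max}(N_S)$. ∎

This computation gives the ratio $\lambda_{\max}(N_S)$ for any $S$ with at least two points. We use it again in Appendix A.4.

**Proof of Theorem 3.** For part (a), let $V$ attain $\operatorname{opt}_w(K)$. For part (b), let $V$ be the given subspace. Fix positive numbers $g(x)\ge\operatorname{dist}^2(\Phi(x),V)$. It suffices to prove both claims with $g(x)$ in place of the squared distance. Indeed, we can then let $g$ decrease to the squared distance, and there are only finitely many sets $Z$.

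Replace $\Phi(x)$ by $\Phi(x)/\sqrt{g(x)}$ and $w_x$ by $w_xg(x)$. This changes neither $\beta(X)$ nor $\operatorname{err}_w$. From now on,
$$\operatorname{dist}(\Phi(x),V)\le1\qquad\text{for all }x\in X.$$
With $U=\sum_xw_x$, the goal in (a) is $\operatorname{err}_w(Z)\le48\beta^2U$. The goal in (b) is $\rho(x\mid Z)\le(1+1/\epsilon)\beta$.

*Step 1: counting the surplus.* We claim that every $S\subseteq X$ satisfies
$$|S|-K\le\beta\operatorname{tr}B. \tag{5}$$
Let $m=|S|-K>0$. The space $\operatorname{span}\Phi(S)\cap V^\perp$ contains orthonormal vectors $e_1,\dots,e_m$. The vector $y_k=(\langle e_k,\Phi(i)\rangle)_{i\in S}$ satisfies $y_k^\top By_k=\|e_k\|^2=1$. By Eq. (2),
$$m\le\beta\sum_{i\in S}B_{ii}\sum_{k=1}^m\langle e_k,\Phi(i)\rangle^2\le\beta\sum_{i\in S}B_{ii}\operatorname{dist}^2(\Phi(i),V)\le\beta\operatorname{tr}B.$$

*Step 2: proof of (b).* Let $\Lambda=(1+1/\epsilon)\beta$, and let $S$ maximize $\det(H_S)/\Lambda^{|S|}$. Comparing $S$ with the sets obtained by one insertion or deletion gives $\rho(x\mid S)\le\Lambda$ and $B_{ii}\le1/\Lambda$. By Eq. (5), $|S|-K\le|S|\epsilon/(1+\epsilon)$. Hence $|S|\le(1+\epsilon)K$, and we take $Z=S$.

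*Step 3: the candidate set for (a).* Now let $\Lambda=16\beta^2$. Choose $S$ so that no single insertion, deletion or exchange increases $\det(H_S)/\Lambda^{|S|}$ by a factor larger than $2$. For $i\in S$ and $x\notin S$, we then have
$$\rho(x\mid S)\le2\Lambda,\qquad B_{ii}\le2/\Lambda,\qquad\det H_{(S\setminus\{i\})\cup\{x\}}\le2\det H_S. \tag{6}$$
In particular, $\operatorname{err}_w(S)\le32\beta^2U$. If $|S|\le K$, we add arbitrary instances and are done. Assume therefore that $m=|S|-K>0$.

*Step 4: interpolation coefficients.* We claim that
$$\sum_{i\in S}f_i(x)^2\le2\beta\qquad\text{for all }x\in X. \tag{7}$$
For $x\in S$ the sum is $1$. For $x\notin S$, let $S^+=S\cup\{x\}$ and $\rho=\rho(x\mid S)>0$. By Eq. (6), each $i\in S$ has
$$\rho(i\mid S^+\setminus\{i\})=\frac{\rho\det H_S}{\det H_{S^+\setminus\{i\}}}\ge\frac\rho2.$$
Apply Eq. (1) on $S^+$ with $a_x=1$ and $a_i=-f_i(x)$. The corresponding combination of feature vectors is the residual of $\Phi(x)$, so $a^\top H_{S^+}a=\rho$. We obtain $\frac\rho2\sum_if_i(x)^2\le\beta\rho$, which is Eq. (7).

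*Step 5: removing the surplus.* By Eq. (4), removing the single landmark $i$ costs
$$c_i=\frac1{B_{ii}}\sum_xw_xf_i(x)^2.$$
Eq. (7) gives $\sum_iB_{ii}c_i\le2\beta U$. Define
$$S'=\{i\in S:\ c_i\le4\beta^2U/m\}.$$
Then $\sum_{i\in S\setminus S'}B_{ii}\le m/(2\beta)$, and Eq. (5) implies $\sum_{i\in S'}B_{ii}\ge m/(2\beta)$. Since $B_{ii}\le1/(8\beta^2)$, it follows that $|S'|\ge4\beta m$.

Apply Theorem 2 to the principal submatrix of $N_S$ indexed by $S'$. After discarding extra indices, we obtain $T\subseteq S'$ with $|T|=m$ and $B_{T\times T}\succeq\frac14\operatorname{diag}(B_{T\times T})$. The set $Z=S\setminus T$ has exactly $K$ points. By Eq. (4),
$$\operatorname{err}_w(Z)\le\operatorname{err}_w(S)+4\sum_{i\in T}c_i\le32\beta^2U+16\beta^2U.\qquad∎$$

**Running time.** For unit weights, let $\tau=\|H-H_K\|_1$ and take $g(x)=\operatorname{dist}^2(\Phi(x),V)+\tau/n$. Then $U=2\tau$.

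Start from $S=\emptyset$ and make any move that more than doubles the objective in Step 3. By Hadamard's inequality, the objective never exceeds $(n\operatorname{tr}H/\tau)^n$, where $H$ is the original matrix. The search therefore stops after at most $n\log_2(n\operatorname{tr}H/\tau)$ moves. Each move, and Step 5, takes polynomially many operations.

If $\beta(X)$ is unknown, try all powers of two up to $2n$. Discard the runs in which Step 5 finds too few indices, and return the best remaining set. One trial value lies in $[\beta(X),2\beta(X))$, so the error is at most $384\,\beta(X)^2\tau$.

### A.2. Estimates for Matérn Kernels

Fix $d$ and a non-integer $\nu>0$, and put $s=\nu+d/2$. The notation $A\lesssim A'$ means $A\le cA'$ with $c$ depending only on $d$ and $\nu$. We write $\mathbb B(z,r)$ for a closed ball. Fix a smooth function $\theta$ that equals $1$ on $\mathbb B(0,1/2)$ and is supported in $\mathbb B(0,1)$, and let $\theta_{z,r}=\theta((\cdot-z)/r)$.

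We identify a coefficient vector $b$ with the finitely supported signed measure $\sum_xb_x\delta_x$, and write $\langle b,\varphi\rangle=\sum_xb_x\varphi(x)$. Define two quadratic forms, the *energy* and the *moment form*:
$$E_R(b)=\int|\hat b(\omega)|^2\big(R^{-2}+|\omega|^2\big)^{-s}d\omega,\qquad M_{z,R}(b)=\sum_{|\alpha|<\nu}R^{2\nu-2|\alpha|}\big\langle b,(\cdot-z)^\alpha\big\rangle^2.$$
The energy is the quadratic form of the Matérn kernel with length scale $R$, and it is positive definite. The moment form involves $D=\binom{d+\lfloor\nu\rfloor}{d}$ moments.

Dilating the points, the center and the radius by $t$ multiplies both forms by $t^{2\nu}$. Moreover,
$$E_R\le E_{tR}\le t^{2s}E_R\qquad(t\ge1). \tag{8}$$
Let $\|f\|_{\sigma,R}^2=\int|\hat f|^2(R^{-2}+|\omega|^2)^\sigma d\omega$. Up to a factor depending on $d$, the norm $E_R^{1/2}$ is dual to $\|\cdot\|_{s,R}$.

**Lemma 9.** *Suppose that finitely many balls $\mathbb B(z_j,r_j)$ have radii $r_j\le R$, and that no point lies in more than $q$ of them. Then every finitely supported $a$ satisfies*
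$$\sum_jE_{r_j}(\theta_{z_j,r_j}\,a)\lesssim q\,E_R(a).$$

*Proof.* Write $\theta_j=\theta_{z_j,r_j}$. By duality, it suffices to prove the following for $\sigma=s$:
$$\Big\|\sum_j\theta_jf_j\Big\|_{\sigma,R}^2\lesssim q\sum_j\|f_j\|_{\sigma,r_j}^2. \tag{9}$$
For $\sigma\in\{0,\lceil s\rceil\}$, the quantity $\|f\|^2_{\sigma,R}$ is comparable to $\sum_{|\alpha|\le\sigma}R^{-2(\sigma-|\alpha|)}\|\partial^\alpha f\|_{L^2}^2$. The overlap bound and the Leibniz rule give
$$\Big\|\partial^\alpha\sum_j\theta_jf_j\Big\|_{L^2}^2\lesssim q\sum_j\sum_{\alpha'\le\alpha}r_j^{-2(|\alpha|-|\alpha'|)}\|\partial^{\alpha'}f_j\|_{L^2}^2.$$
Since $R^{-1}\le r_j^{-1}$, Eq. (9) follows for these two values of $\sigma$.

In the Fourier variable, both sides of Eq. (9) are squared weighted $L^2$ norms, and the weights are $\sigma$th powers of fixed functions. An operator bounded for two pairs of weights is bounded for their weighted geometric means, with norm at most the larger of the two norms (Stein & Weiss, 1958). This gives Eq. (9) for $\sigma=s$. ∎

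**Lemma 10.** *Let $b$ be finitely supported.*

*(i) If $b$ is supported in $\mathbb B(z,r)$, then $M_{z,r}(b)\lesssim E_r(b)$.*

*(ii) If $b$ is supported in $\mathbb B(z,r)$, then $E_R(b)\lesssim E_r(b)+M_{z,R}(b)$ for all $R>0$.*

*(iii) If $r\le4R$ and $|z-z'|\le4R$, then $M_{z,r}(b)\lesssim M_{z',R}(b)$.*

*Proof.* For (i) and (ii), translate and dilate so that $z=0$ and $r=1$. For smooth $\varphi$, duality gives
$$|\langle b,\varphi\rangle|=|\langle b,\theta_{0,2}\,\varphi\rangle|\lesssim E_1(b)^{1/2}\,\|\varphi\|_{C^{\lceil s\rceil}(\mathbb B(0,2))}. \tag{10}$$
Taking monomials for $\varphi$ proves (i).

For (ii), the frequencies $|\omega|\ge1$ contribute at most $2^sE_1(b)$ to $E_R(b)$. For $|\omega|\le1$, subtract from $x\mapsto e^{-i\omega\cdot x}$ its Taylor polynomial of degree $\lfloor\nu\rfloor$. The remainder has $C^{\lceil s\rceil}(\mathbb B(0,2))$ norm $\lesssim|\omega|^{\lfloor\nu\rfloor+1}$. By Eq. (10),
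$$|\hat b(\omega)|^2\lesssim\sum_{|\alpha|\le\lfloor\nu\rfloor}|\omega|^{2|\alpha|}\langle b,x^\alpha\rangle^2+|\omega|^{2\lfloor\nu\rfloor+2}E_1(b).$$
The last term contributes $\lesssim E_1(b)$, because $|\omega|^{2\lfloor\nu\rfloor+2-2s}$ is integrable on the unit ball. Since $\nu$ is not an integer, every other term has $|\alpha|<\nu$, and so
$$\int_{\mathbb R^d}|\omega|^{2|\alpha|}\big(R^{-2}+|\omega|^2\big)^{-s}d\omega\lesssim R^{2\nu-2|\alpha|}.$$
This proves (ii).

For (iii), use $r^{2\nu-2|\alpha|}\lesssim R^{2\nu-2|\alpha|}$ and expand $(x-z)^\alpha$ in powers of $x-z'$. ∎

We now count the polynomial directions that a finite set $X$ determines in a ball. Let
$$\gamma_1=\min\{1,\,1/E_1(\delta_0)\},\qquad\gamma_{k+1}=\gamma_k/(4C_*),$$
where the constant $C_*=C_*(d,\nu)\ge1$ is fixed in the next proof. Call $\mathbb B(z,r)$ *$k$-rich* if there is a $k$-dimensional space $F$ of measures on $X\cap\mathbb B(z,r)$ such that
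$$M_{z,r}(f)\ge\gamma_kE_r(f)\qquad\text{for all }f\in F.$$
We call $F$ a *witness*.

Richness depends only on the points inside the ball. It is invariant under translating or dilating the ball together with $X$. Every ball that contains a point $x\in X$ is $1$-rich, with witness $\mathbb R\delta_x$. No ball is $(D+1)$-rich, because a space of dimension $D+1$ contains a nonzero measure whose $D$ moments vanish.

The next lemma treats the case in which a small ball already determines as many directions as the whole dataset. Such a ball can cancel the long range part of any nearby measure.

**Lemma 11.** *Let $X\subset\mathbb B(0,1)$, and suppose that $\mathbb B(0,1)$ is not $(k+1)$-rich. Let $x\in X$ and $r\le3$, and suppose that $\mathbb B(x,r)$ contains a $k$-rich ball with witness $F$. Then for every measure $b_0$ on $X\cap\mathbb B(x,r)$, there is $f\in F$ with*
$$E_1(b_0-f)\le2C_*\gamma_k^{-1}E_r(b_0).$$

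*Proof.* Let $\mathbb B(z,t)$ be the $k$-rich ball, so that $|z-x|+t\le r$. Let $(z',R)$ be either $(x,r)$ or $(0,1)$. In both cases, $t\le4R$ and $|z-z'|\le4R$. For $f\in F$, Lemma 10(ii) and (iii) give
$$E_R(f)\lesssim E_t(f)+M_{z,R}(f)\le\gamma_k^{-1}M_{z,t}(f)+M_{z,R}(f)\lesssim\gamma_k^{-1}M_{z',R}(f). \tag{11}$$

Write $M=M_{0,1}$, and let $b=b_0-f$ with any $f\in F$. By Eq. (11) and Lemma 10(i) and (iii),
$$E_r(f)\lesssim\gamma_k^{-1}\big(M_{x,r}(b_0)+M_{x,r}(b)\big)\lesssim\gamma_k^{-1}\big(E_r(b_0)+M(b)\big).$$
Since $b$ is supported in $\mathbb B(x,r)$, we also have
$$E_1(b)\lesssim E_r(b)+M_{x,1}(b)\lesssim E_r(b_0)+E_r(f)+M(b).$$

These estimates use only $\gamma_k\le1$, and their constants do not depend on $\gamma_k$. We can therefore fix $C_*=C_*(d,\nu)\ge1$ so that, for all $f\in F$,
$$E_1(f)\le C_*\gamma_k^{-1}M(f),\qquad E_1(b_0-f)\le C_*\gamma_k^{-1}\big(E_r(b_0)+M(b_0-f)\big). \tag{12}$$

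The form $M$ is positive definite on $F$. Choose $f\in F$ so that $b=b_0-f$ is $M$-orthogonal to $F$. We claim that
$$M(b)\le2\gamma_{k+1}E_1(b). \tag{13}$$
Suppose not. Then $M(b)>0$, so $b\notin F$. For $f'\in F$ and $u\in\mathbb R$, we would have
$$E_1(f'+ub)\le2C_*\gamma_k^{-1}M(f')+\gamma_{k+1}^{-1}u^2M(b)\le\gamma_{k+1}^{-1}M(f'+ub).$$
The space $F+\mathbb Rb$ would then witness that $\mathbb B(0,1)$ is $(k+1)$-rich, a contradiction.

Substitute Eq. (13) into the second inequality of Eq. (12). Since $2C_*\gamma_{k+1}/\gamma_k=1/2$, the lemma follows. ∎

### A.3. Proof of Theorem 4

For a finite set $X$ and $x\in X$, let
$$\rho_{X,R}(x)=\min\{E_R(b):\ b\text{ is supported on }X,\ b_x=1\}.$$
This is the leave-one-out variance of $x$ at length scale $R$. We prove the following statement by induction on $k=1,\dots,D+1$.

> $P(k)$: There is $\beta_k\ge1$, depending only on $k,d,\nu$, with this property. If $X\subset\mathbb B(z,R)$ is finite and $\mathbb B(z,R)$ is not $k$-rich, then $\sum_{x\in X}a_x^2\,\rho_{X,R}(x)\le\beta_kE_R(a)$ for all $a\in\mathbb R^X$.

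In $P(1)$ the set $X$ is empty, so we take $\beta_1=1$.

Assume $P(k)$. To prove $P(k+1)$, we may suppose that $X\subset\mathbb B(0,1)$ and that this ball is not $(k+1)$-rich. Fix $a$, and abbreviate $\rho=\rho_{X,1}$.

*Step 1: a local scale.* Choose $\delta\in(0,1)$ smaller than every distance between distinct points of $X$. For $y\in\mathbb R^d$, define
$$\kappa(y)=\min\Big\{1,\ \max\big\{\delta,\ \inf\{|y-z|+r:\ \mathbb B(z,r)\text{ is }k\text{-rich}\}\big\}\Big\},$$
where $\inf\emptyset=\infty$. This function is positive and $1$-Lipschitz. It has two further properties.

- **(S1)** For $x\in X$, the ball $\mathbb B(x,\kappa(x)/2)$ either is not $k$-rich or contains no other point of $X$. Indeed, if it is $k$-rich, the infimum is at most $\kappa(x)/2$, which forces $\kappa(x)=\delta$.
- **(S2)** If $\kappa(y)<1$, then $\mathbb B(y,2\kappa(y))$ contains a $k$-rich ball. Indeed, the infimum is then at most $\kappa(y)$.

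*Step 2: a cover.* Choose a maximal family of points $z_j\in X$ for which the balls $\mathbb B(z_j,\kappa(z_j)/20)$ are disjoint. Put $r_j=\kappa(z_j)/2$ and $\mathbb B_j=\mathbb B(z_j,r_j)$.

By maximality, each $x\in X$ has an index $j$ with $|x-z_j|\le(\kappa(x)+\kappa(z_j))/20$. The Lipschitz property then gives $|x-z_j|\le2\kappa(z_j)/19\le r_j/2$. Assign $x$ to one such index $j(x)$.

Call $y,y'\in\mathbb R^d$ *adjacent* if $|y-y'|\le4\min\{\kappa(y),\kappa(y')\}$. We need the following packing bound.

- **(S3)** For each $y$, the number of balls $\mathbb B_j$ that contain a point adjacent to $y$ is $\lesssim1$.

To see this, let $y'\in\mathbb B_j$ be adjacent to $y$. The Lipschitz property gives $\kappa(y')/\kappa(y)\in[1/5,5]$ and $\kappa(y')/\kappa(z_j)\in[1/2,3/2]$. Hence $\kappa(z_j)$ is comparable to $\kappa(y)$, and $|z_j-y|\lesssim\kappa(y)$. Comparing the volumes of the disjoint balls proves (S3). Taking $y'=y$ shows that the balls $\mathbb B_j$ have bounded overlap.

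*Step 3: regular points.* Let $X_j=X\cap\mathbb B_j$ and $\rho_j=\rho_{X_j,r_j}$. By (S1) and $P(k)$,
$$\sum_{x\in X_j}b_x^2\,\rho_j(x)\le\beta_kE_{r_j}(b)\qquad\text{for all }b\in\mathbb R^{X_j}. \tag{14}$$
When $X_j$ is a single point, this holds because $\beta_k\ge1$.

Give $\mathbb R^{X_j}$ the inner product defined by $E_{r_j}$. Let $G_j$ be the subspace of measures whose moments of order less than $\nu$ vanish. Its orthogonal complement has an orthonormal basis $e_1,\dots,e_{D'}$ with $D'\le D$. Call a point $x$ with $j(x)=j$ *exceptional* if
$$\rho_j(x)\sum_{l=1}^{D'}(e_l)_x^2>\tfrac12,$$
and *regular* otherwise. Applying Eq. (14) to each $e_l$ shows that at most $2D\beta_k$ exceptional points are assigned to $j$.

The functional $b\mapsto b_x$ has squared norm $1/\rho_j(x)$. For a regular $x$, its restriction to $G_j$ therefore has squared norm at least $1/(2\rho_j(x))$. So there is $b\in G_j$ with $b_x=1$ and $E_{r_j}(b)\le2\rho_j(x)$. The moments of $b$ vanish, and Lemma 10(ii) gives $\rho(x)\le E_1(b)\lesssim\rho_j(x)$.

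The cutoff $\theta_{z_j,r_j}$ equals $1$ at every point assigned to $j$. By Eq. (14) and Lemma 9,
$$\sum_{x\text{ regular}}a_x^2\,\rho(x)\lesssim\beta_k\sum_jE_{r_j}(\theta_{z_j,r_j}\,a)\lesssim\beta_kE_1(a). \tag{15}$$

*Step 4: separating the exceptional points.* By (S3), each exceptional point is adjacent to $\lesssim\beta_k$ others. Greedy coloring splits the exceptional points into $\lesssim\beta_k$ classes, none of which contains two adjacent points. Fix one class $J$.

For distinct $x,y\in J$, say that $y$ *helps* $x$ if $|x-y|>4\kappa(y)$. Since points of $J$ are not adjacent, in every pair at least one point helps the other. Hence at most one point of $J$ has no helper. For such a point, the definition of $\rho$ gives $a_x^2\rho(x)\le E_1(a)$.

Let $J'$ consist of the points of $J$ that have a helper. For $x\in J'$, let $d_x\le2$ be the distance to its nearest helper. We claim that no point lies in three of the balls $\mathbb B(x,d_x/3)$, $x\in J'$.

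Suppose that the balls of $x,y,v$ share a point, where $d_x\ge d_y\ge d_v$. Then $|x-y|<d_x$, so $y$ does not help $x$. Consequently $x$ helps $y$, and
$$d_y\le|x-y|\le4\kappa(y).$$
Likewise $|y-v|<d_y$, so $v$ does not help $y$, and $y$ must help $v$. This gives $4\kappa(y)<|y-v|<d_y$, a contradiction.

*Step 5: bounding the exceptional points.* Let $x\in J'$, and let $y$ be its nearest helper. Then $\kappa(y)<d_x/4<1$. By (S2), there is a $k$-rich ball inside $\mathbb B(y,d_x/2)$. This ball does not contain $x$, and it lies in $\mathbb B(x,r)$ with $r=3d_x/2\le3$.

Apply Lemma 11 to $b_0=\theta_{x,d_x/3}\,a$. The resulting $f$ has no mass at $x$, so $(b_0-f)_x=a_x$. Using Eq. (8), we get
$$a_x^2\,\rho(x)\le E_1(b_0-f)\lesssim\gamma_k^{-1}E_{d_x/3}(\theta_{x,d_x/3}\,a).$$
Sum this over $J'$ using Step 4 and Lemma 9, and add the possible point without a helper. The result is
$$\sum_{x\in J}a_x^2\,\rho(x)\lesssim\gamma_k^{-1}E_1(a).$$
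Summing over the classes and adding Eq. (15) proves $P(k+1)$, with $\beta_{k+1}\lesssim\beta_k/\gamma_k$.

*Step 6: arbitrary point sets.* No ball is $(D+1)$-rich, so $P(D+1)$ applies to every finite subset of every ball.

Let $S\subset\mathbb R^d$ be finite and let $\ell$ be the length scale. Using a lattice, choose finitely many balls $\mathbb B(z_j,\ell)$ with overlap $\lesssim1$ such that the balls $\mathbb B(z_j,\ell/2)$ cover $S$. Let $S_j=S\cap\mathbb B(z_j,\ell)$. For $x\in S_j$ we have $\rho_{S,\ell}(x)\le\rho_{S_j,\ell}(x)$. Therefore, by $P(D+1)$ and Lemma 9,
$$\sum_{x\in S}a_x^2\,\rho_{S,\ell}(x)\le\beta_{D+1}\sum_jE_\ell(\theta_{z_j,\ell}\,a)\lesssim\beta_{D+1}E_\ell(a).$$
This is Eq. (1) with a constant depending only on $d$ and $\nu$. ∎

### A.4. Corollaries and Lower Bounds

**Proof of Corollary 5.** The trace norm bound follows from Theorems 3(a) and 4. For Eq. (3), use $\|\cdot\|_p\le\|\cdot\|_1$ and apply Hölder's inequality to $\lambda_{K+1},\dots,\lambda_n$. ∎

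**Proof of Corollary 6.** Each $B=H_S^{-1}$ is a Schur complement of $H^{-1}$, so it is diagonally dominant (Carlson & Markham, 1979). Then $2\operatorname{diag}(B)-B$ is symmetric and diagonally dominant with a positive diagonal. It is therefore positive semidefinite, and $\beta(X)\le2$. Now apply Theorem 3(a). ∎

**Proof of Proposition 7.** For (a) and (b), it suffices to find point sets for which positive multiples of $H_S^{-1}$ converge to $aa^\top$, where $a$ has no zero entry. Then $\lambda_{\max}(N_S)\to|S|$, and the weights from the proof of Proposition 1 give the claimed ratios.

*(a)* Take the points $\eta x_0,\dots,\eta x_K$ with distinct $x_i\in\mathbb R$, and let $\eta\to0$. For unit bandwidth, the Gaussian kernel matrix equals
$$\sum_{j\ge0}\frac{\eta^{2j}}{j!}u_ju_j^\top,\qquad u_j=(x_i^j)_i,$$
up to a diagonal scaling that tends to the identity.

Let $Q=(u_0,\dots,u_K)$ and $\Delta=\operatorname{diag}(\eta^j/\sqrt{j!})_{j\le K}$. The sum equals $Q\Delta\,(I+O(\eta^2))\,\Delta Q^\top$. Hence $\eta^{2K}H_S^{-1}/K!\to aa^\top$, where $a$ is the last row of $Q^{-1}$. Its entries $a_i=\prod_{j\ne i}(x_i-x_j)^{-1}$ are nonzero.

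*(b)* Choose $D+1$ generic points in $\mathbb B(0,1)$, so that any $D$ of them are unisolvent for polynomials of degree $\lfloor\nu\rfloor$. The measures on these points with vanishing moments form a line $\mathbb Ra$, and $a$ has no zero entry.

Let the length scale $R$ tend to infinity, which is equivalent to shrinking the data. The forms $E_R$ increase with $R$. By Lemma 10(ii), $E_R(a)$ stays bounded. By Lemma 10(i),
$$E_R(b)\gtrsim M_{0,R}(b)\ge R^{2(\nu-\lfloor\nu\rfloor)}M_{0,1}(b)\qquad(R\ge1).$$
Thus $D$ eigenvalues of the kernel matrix tend to infinity. The remaining eigenvalue has a finite positive limit, and its eigenspace tends to $\mathbb Ra$. So $H_S^{-1}$ tends to a positive multiple of $aa^\top$.

*(c)* Take length scale $1$. Since $\nu>1$, the map $\Phi$ is continuously differentiable. Fix distinct points $p_1,\dots,p_L$ on the first axis in $\mathbb B(0,1/4)$. Choose them so close together that the vectors $\xi_j=\partial_2\Phi(p_j)$ satisfy $\sum_j\|\xi_j-\xi_1\|^2\le1$.

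Let $\eta\to0$ and put $t=\eta^\nu$. The dataset consists of $L$ triples. Triple $j$ has two *ends* $p_j\pm(\eta,0)$ and an *apex* $p_j+(0,t)$.

We first show that $\lambda_{K+1}\lesssim t^2$. Let
$$v_j=\Phi(p_j+(\eta,0))+\Phi(p_j-(\eta,0))-2\Phi(p_j).$$
The moments of order at most one of this second difference vanish, so Lemma 10(ii) gives $\|v_j\|\lesssim t$. The kernel is smooth off the diagonal, so $\langle v_i,v_j\rangle=O(\eta^4)=o(t^2)$ for $i\ne j$.

The combination of triple $j$ with coefficient $1$ at both ends and $-2$ at the apex is
$$q_j=v_j-2t\xi_j+o(t).$$
For small $\eta$, it follows that $\|\sum_jc_jq_j\|\lesssim t|c|$ whenever $\sum_jc_j=0$. These combinations form a space of dimension $L-1=n-K$. The min-max principle gives $\lambda_{K+1}\lesssim t^2$.

Next, fix any set $Z$ of $K$ landmarks. Every nonzero $f\in\mathcal H$ that vanishes on $Z$ satisfies
$$\|H-\tilde H_{X|Z}\|_\infty\ge\sum_{x\in X}f(x)^2\big/\|f\|_{\mathcal H}^2.$$
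Let $\chi_j$ be smooth cutoffs that equal $1$ near $p_j$, have disjoint compact supports, and do not depend on $\eta$. There are two cases.

*Case 1: some triple $j$ contains at most one landmark.* Let $z$ be that landmark, or any point of the triple if there is none. The function $f(x)=\chi_j(x)(x_1-z_1)$ vanishes on $Z$. Its norm stays bounded as $\eta\to0$, and $|f|\ge\eta$ at some point of the triple. Since $\eta/t\to\infty$, the operator norm error exceeds $Lt^2$ for small $\eta$.

*Case 2: one triple contains three landmarks and every other triple contains two.* Start from $f(x)=x_2\theta(x)$, which equals $0$ at all ends and $t$ at all apexes. Make two kinds of correction.

- For the full triple, subtract $t\,\theta_{z,\eta/2}$, where $z$ is its apex. This function has norm $\lesssim t\eta^{-\nu}=1$.
- If the landmarks of triple $j$ are its apex and the end $p_j\pm(\eta,0)$, subtract $t\chi_j(x)\big(1\mp(x_1-p_{j,1})/\eta\big)$. The total norm of these corrections tends to zero.

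For small $\eta$, the resulting function vanishes on $Z$ and has norm $\lesssim1$. Its absolute value is at least $t$ at each of the $L-1$ omitted points.

In both cases, $\|H-\tilde H_{X|Z}\|_\infty\gtrsim(n-K)\lambda_{K+1}$. The claim follows from $\|\cdot\|_p\ge\|\cdot\|_\infty$ and $\|H-H_K\|_p\le(n-K)^{1/p}\lambda_{K+1}$. ∎

**Proof of Proposition 8.** Take $X=\{(-1,0),(0,0),(1,0),(0,1)\}$ and let the length scale $R$ tend to infinity. As before, this is equivalent to shrinking the data.

By Lemma 10, all squared feature distances $E_R(\delta_x-\delta_y)$ with $x\ne y$ are of order $R^{2\nu-2}$. Kernel $K$-means++ picks its first landmark uniformly. It picks each later one with probability proportional to the squared feature distance to the nearest landmark. It therefore selects the three collinear points with probability bounded away from zero.

Every measure on $X$ with mass $1$ at $(0,1)$ has $\langle b,x_2\rangle=1$. By Lemma 10(i), the error of the collinear landmarks is therefore $\gtrsim R^{2\nu-2}$.

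The second difference on the collinear points has vanishing moments of order at most one. Lemma 10(ii) then gives $\lambda_4\lesssim1+R^{2\nu-4}$. Both residual matrices have rank one, so the expected ratio tends to infinity in every Schatten norm. ∎
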